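# Sharp precision and query bounds for quantum neural networks based on swap test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swap-test neural network of Zhao et al., each neuron reads two angles by phase estimation with $t$ ancilla qubits. For $K$ layers of width $p$ and output error $\epsilon$, their main theorem takes $t$ of order $2^K\log(p/\epsilon)$, so the circuit size is doubly exponential in the depth. We show that the same circuit works with $t$ linear in $K$, and we find the best $t$ up to an additive constant. If the hidden layers have width at least three, and $\epsilon$ and the failure probability $\sigma$ are below an absolute constant, it is $\log_2(\Lambda/\epsilon\sigma)+O(1)$. Here $\Lambda$ is the largest Lipschitz constant of the architecture, which lies between $(p/2)^K$ and $(p/2+1/4)^K$. Among all circuits, the optimal number of queries to the input is $\Theta(\Lambda\epsilon^{-1}\log(1/\sigma))$. The implied constants do not depend on depth, width or input size.

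## I. Introduction

Quantum neural networks go back to Kak [1], and many inequivalent models now carry the name [2]. Ref. [3] builds the activation from repeat-until-success circuits. Refs. [4, 5] use inner product estimation to accelerate classical networks. Refs. [6, 7] build shallow networks from the statistics of swap tests.

Zhao, Zhang, Shao, Wu, Guo and Guo [8] proposed a deep network whose inputs, weights and outputs are all quantum states. Their main result (Theorem 2 of [8]) concerns $K$ layers of width at most $p$. It gives output error at most $\epsilon$ with probability at least $1-\sigma$ when each phase estimation has

$$
t=\Big\lceil\log_2\Big[\pi\Big(\frac{2\pi^2p^2}{\epsilon}\Big)^{2^{K-1}}\Big]\Big\rceil+1+\Big\lceil\log_2\Big(2+\frac{Kp}{\sigma}\Big)\Big\rceil \tag{1}
$$

ancilla qubits. The factor $2^{K-1}$ appears because the activation is only Hölder continuous in the inner product, and their proof takes a square root of the error in every layer.

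We know of no later improvement of (1), but the subroutines have advanced. Tapered phase estimation [9] has the optimal dependence on the failure probability [10]. Substituting it changes only the last term of (1). One can also estimate $p$ expectation values to accuracy $\delta$ with $\tilde O(\sqrt p/\delta)$ queries [11–13]. Those methods give inner products, whereas the neurons need angles. Moreover, even a guarantee of $\delta$ on every angle leaves a worst-case layer error of order $p\delta$, so this route would spend about $p^{3/2}/\eta$ queries for layer error $\eta$. We show that $O(p/\eta)$ queries suffice.

We start from the observation that the angles of a neuron are distances on the unit sphere. They are therefore Lipschitz in the input state, although they are not Lipschitz in the inner product. (The benefit of keeping the angle in amplitude estimation is also used in [14].) This removes the factor $2^{K-1}$. Sharp bounds need three further steps: controlling the global phase of a layer, showing that the worst infinitesimal amplification persists for finite perturbations, and estimating all the angles of a layer together.

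Section II recalls the swap test. Section III treats one layer, with the proof in Appendix A. Section IV gives the sharp replacement for (1), proved in Appendix B. Section V gives the optimal query complexity, with the algorithm in Appendix C. Section VI compares numerical values of the bounds, and Section VII concludes.

**Notation.** States are unit vectors, with their phases, and we often omit the ket. The spherical distance is $d(x,y)=\arccos\mathrm{Re}\langle x|y\rangle$, so $\|x-y\|=2\sin(d(x,y)/2)\le d(x,y)$. We write $R_Y(\alpha)=\mathrm e^{-i\alpha Y/2}$ and $R_Z(\beta)=\mathrm e^{-i\beta Z/2}$. The positive constants $c,C$, and those in $O,\Omega,\Theta$, are absolute. The input is $x=U_x|0\rangle^{\otimes n}$, and a *query* is one use of controlled $U_x$ or $U_x^\dagger$. The weights are known, as they are in the parametrization of [8].

## II. Swap test and its error

Let $a$ be a known state and $\vartheta=d(x,a)$. The swap test of [8] runs phase estimation on a Grover operator with eigenvalues $\mathrm e^{\pm i\vartheta}$. With $t$ ancillas and $N=2^t$, it makes fewer than $2N$ queries. The neuron identifies the outcomes $y$ and $N-y$, so the angle that it uses is

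$$
\tilde\vartheta=\arccos\cos(\vartheta+E),\qquad
\Pr[E=\omega]=\frac{\sin^2(N\vartheta/2)}{N^2\sin^2(\omega/2)}. \tag{2}
$$

Here $\omega$ ranges over $(\frac{2\pi}N\mathbb Z-\vartheta)\cap(-\pi,\pi]$. If $\vartheta\in\frac{2\pi}N\mathbb Z$, then $E=0$. This is the usual law of phase estimation [15]. Note that $|\tilde\vartheta-\vartheta|\le|E|$.

We use two standard facts, for $\sigma\le1/2$.

**(F1)** By taking medians, $O(\delta^{-1}\log(1/\sigma))$ queries give $d(x,a)$ to accuracy $\delta$ with failure probability at most $\sigma$. The same then holds for $\|x-a\|$ and $\mathrm{Re}\langle x|a\rangle$. It also holds for $\arcsin\|P\phi\|$, where $P$ is a known projector and $\phi$ is prepared with one query [15].

**(F2)** Suppose a procedure returns a point within distance $r$ of a target with probability at least $3/4$. Then $O(\log(1/\sigma))$ runs give a point within $3r$ with probability at least $1-\sigma$. One chooses an output that is within $2r$ of more than half of the outputs.

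## III. Accuracy of a layer of quantum neurons

### A. Definition of the layer

A neuron with weight $w$ and input $x$ computes the angles

$$
\alpha=\arccos(-\mathrm{Re}\langle x|w\rangle)=d(x,-w),\qquad
\beta=\arccos(-\mathrm{Im}\langle x|w\rangle)=d(x,iw). \tag{3}
$$

With the activation of [8], its output is $q(\alpha,\beta)=R_Z(\beta-\pi/2)R_Y(\alpha)|0\rangle$. Since $|\langle x|w\rangle|\le1$, the two angles satisfy

$$
|\cos\alpha|\le\sin\beta,\quad\text{that is,}\quad|\alpha-\pi/2|+|\beta-\pi/2|\le\pi/2. \tag{4}
$$

**Definition 1.** Let $w_1,\dots,w_p$ be product states, and let $\theta=(\alpha_j,\beta_j)_{j\le p}$ be their angles (3) at $x$. The *layer* with these weights is the map

$$
\Phi(x)=q(\theta)=\bigotimes_{j=1}^pq(\alpha_j,\beta_j).
$$

The input $x$ may be entangled.

### B. Error of the output state in the quantum circuit

The circuit estimates the $2p$ angles on separate registers. Once these are measured, its output is $\tilde z=q(\tilde\theta)$, where the entries of $\tilde\theta$ are independent and follow (2). Put

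$$
\lambda(p)=\tfrac12\sqrt{p(p+1)}.
$$

**Theorem 1.** Let $\Phi$ be a layer of $p$ neurons.

1. For all states $x,x'$ we have $d(\Phi(x),\Phi(x'))\le\lambda(p)\,d(x,x')$. No smaller constant works for all weights.
2. Let $0<s\le1$. With probability at least $1-48p/(Ns)$, all $2p$ errors satisfy $|E|\le s$ and $d(\tilde z,\Phi(x))\le s$.

## IV. Accuracy of the quantum neural network

A network with widths $p_1,\dots,p_K$ is a composition $F=\Phi_K\circ\cdots\circ\Phi_1$. We call its implementation in [8] the *standard circuit*. That circuit uses the phase estimation registers of a layer only as controls in later layers. Measuring them immediately therefore does not change the law of the outcomes. Conditioned on the earlier outcomes, layer $k$ acts as in Section III on the actual output $\tilde z^{(k-1)}$ of layer $k-1$. Only the first layer queries the input, and it makes fewer than $4p_1N$ queries.

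**Definition 2.** A circuit is *$(\epsilon,\sigma)$-accurate* for $F$ if, for every $U_x$, its measurement outcomes specify a product state $\tilde z$ such that $\|\tilde z-F(x)\|\le\epsilon$ with probability at least $1-\sigma$.

This is the guarantee proved in [8]. Let $F_k=\Phi_K\circ\cdots\circ\Phi_k$, and let $F_{K+1}$ be the identity. Let $\Lambda_k$ be the supremum, over all weights, of the Lipschitz constant of $F_k$ for the distance $d$. Thus $\Lambda_{K+1}=1$. We write $\Lambda=\Lambda_1$.

**Example.** Let every weight be $|1\cdots1\rangle$. Suppose the neurons of a layer of width $p$ see the inner product $\mathrm e^{i\phi}$, with $\phi$ small. Then those of the next layer see $\cos^p(\phi/2)\,\mathrm e^{-ip\phi/2}$. The phase has been multiplied by $p/2$ in absolute value. The next theorem shows that no choice of weights amplifies much faster.

**Theorem 2.** Consider any input size $n\ge1$ and any widths $p_1,\dots,p_K$.

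1. We have
$$
\prod_{k=1}^K\frac{p_k}2\le\Lambda\le\prod_{k=1}^K\lambda(p_k). \tag{5}
$$
If all widths equal $p$, then $\Lambda=\Theta(\gamma_p^K)$ for a number $\gamma_p\in[p/2,\lambda(p)]$.

2. Let $\epsilon,\sigma\in(0,1)$ and $S=\sum_{k=1}^K\sqrt{p_k\max(1,\Lambda_{k+1})}$. The standard circuit is $(\epsilon,\sigma)$-accurate for all weights whenever
$$
2^t\ge\frac{48S^2}{\epsilon\sigma}. \tag{6}
$$
In particular, if $p\ge3$ and all widths are at most $p$, it suffices to take
$$
t=\Big\lceil(K-1)\log_2\lambda(p)+\log_2\frac p{\epsilon\sigma}\Big\rceil+10. \tag{7}
$$

3. There is an absolute constant $c_*>0$ with the following property. If $p_1,\dots,p_{K-1}\ge3$ and $0<\epsilon,\sigma\le c_*$, then the least $t$ for which the standard circuit is $(\epsilon,\sigma)$-accurate for all weights satisfies
$$
\Big|\,t-\log_2\frac{\Lambda}{\epsilon\sigma}\Big|\le C. \tag{8}
$$

The two sides of (5) differ by a factor of at most $\exp\sum_k1/(2p_k)$. So for equal widths and $K=O(p)$, one may replace $\Lambda$ by $(p/2)^K$ in (8).

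The dependence on $\sigma$ in (8) comes from the tails of (2). Tapered ancillas give angle error $\delta$ with failure probability $\sigma'$ when $2^t=O(\delta^{-1}\log(1/\sigma'))$ [9]. If all angle errors are at most $\delta$, layer $k$ has error at most $p_k\delta$. Under the width condition of part 3, equations (B7) and (B8) below then show that $t=\log_2(\Lambda/\epsilon)+\log_2\log_2(2Kp/\sigma)+O(1)$ suffices for the tapered circuit.

## V. Optimal evaluation process

We now allow any circuit, including adaptive measurements, and count queries in the worst case. The standard circuit pays separately for each neuron of the first layer. The following process avoids this cost.

**Step 1. Choose an anchor.** Among the vectors $\pm w_j,\pm iw_j$ of the first layer, find one that is nearly closest to $x$. Estimate its distance from $x$.

**Step 2. Recover all angles.** Estimate the projection of $x$ onto the span of the weights. Together with the anchor distance, this determines all the angles stably, even those near $0$ or $\pi$.

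**Step 3. Correct the phase.** The remaining error is mainly a global phase. Determine it by one swap test against a linear combination of the weights.

**Step 4. Propagate.** The later layers involve only known product states. Compute them without further queries.

**Theorem 3.** Let $p_1,\dots,p_{K-1}\ge3$ and $0<\epsilon,\sigma\le c_*$. For all weights there is an $(\epsilon,\sigma)$-accurate circuit making

$$
O\Big(\frac\Lambda\epsilon\log\frac1\sigma\Big) \tag{9}
$$

queries. For some weights, every $(\epsilon,\sigma)$-accurate circuit makes $\Omega(\Lambda\epsilon^{-1}\log(1/\sigma))$ queries.

By (8), the best standard circuit makes $\Theta(p_1\Lambda/\epsilon\sigma)$ queries. Theorem 3 saves the whole factor $p_1$ and replaces $1/\sigma$ by its logarithm.

## VI. Numerical comparison

The table evaluates (1) and (6) at $\epsilon=\sigma=0.01$, using $\Lambda_k\le\prod_{j\ge k}\lambda(p_j)$. The first row is the checkerboard classifier of [8]. Both columns refer to the same circuit, whose running time grows as $2^t$.

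| Widths | $t$ from (1) | $t$ from (6) |
|---|---|---|
| $(8,8,1)$ | 83 | 26 |
| five layers of 8 | 286 | 33 |
| ten layers of 8 | 8693 | 43 |

## VII. Conclusions

The precision needed by the swap-test network is linear in its depth, and its cost is linear in $1/\epsilon$ at every depth. The constant $\Lambda$ determines the ancilla count of the standard circuit up to an additive constant. It also determines the query complexity over all circuits up to a constant factor. In particular, a cost singly exponential in the depth cannot be avoided.

The lower bounds concern worst-case weights and the phase-sensitive error criterion of [8], and they assume hidden widths at least three. Theorem 3 counts queries and does not optimize the other gates. The exact value of $\gamma_p$ inside $[p/2,\,p/2+1/4]$ remains open.

## Appendix A. The proof of Theorem 1

For a product state $z=\bigotimes_jz_j$, choose unit vectors $z_j^\perp\perp z_j$. Let $z^{[j]}$ be $z$ with $z_j$ replaced by $z_j^\perp$. For real $b$ and a complex vector $h$, we write $(b,h)$ for

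$$
ibz+\sum_jh_jz^{[j]}.
$$

Its squared norm is $b^2+\|h\|^2$. These vectors form a real vector space $T_z$.

**Lemma 1.**

(1) Take $z_j^\perp=q(\alpha_j+\pi,\beta_j)$. Along a curve of angles, $q(\theta)$ has velocity $(b,h)$ with

$$
b=-\frac12\sum_j\cos\alpha_j\,\dot\beta_j,\qquad h_j=\frac12(\dot\alpha_j+i\sin\alpha_j\,\dot\beta_j). \tag{A1}
$$

The first and second partial derivatives of $q$ have norms $1/2$ and $1/4$.

(2) For an increment $\Delta=(\Delta\alpha_j,\Delta\beta_j)_j$, put $\chi=-\frac12\sum_j\cos\alpha_j\,\Delta\beta_j$. Then

$$
d\big(q(\theta+\Delta),\mathrm e^{i\chi}q(\theta)\big)\le\tfrac12\|\Delta\|+\tfrac18\|\Delta\|^2.
$$

(3) Let $s\le1$ and $Ns\ge24$. For $E$ as in (2), put $\bar E=E\,\mathbf 1_{|E|\le s}$. Then

$$
\Pr[|E|>s]\le\frac4{Ns},\qquad\mathbb E\bar E^2\le\frac{4s}N,\qquad|\mathbb E\bar E|\le\frac\pi N.
$$

*Proof.* (1) On one qubit, $\partial_\alpha q=q^\perp/2$ and $\partial_\beta q=-iZq/2$, while $Zq=\cos\alpha\,q-\sin\alpha\,q^\perp$. This gives (A1). Each differentiation inserts one half of a unitary, which gives the norms.

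(2) Consider the curve $\mathrm e^{-ir\chi}q(\theta+r\Delta)$ for $0\le r\le1$. By (A1), its velocity has $\|h\|\le\|\Delta\|/2$ and

$$
|b|\le\frac r2\sum_j|\Delta\alpha_j\Delta\beta_j|\le\frac r4\|\Delta\|^2.
$$

Integrating over $r$ gives the bound.

(3) Assume $\vartheta$ is off the grid, since otherwise $E=0$. The possible values have spacing $g=2\pi/N$, and $\Pr[E=\omega]\le\pi^2/(N\omega)^2$. Hence

$$
\Pr[|E|>s]\le\frac{2\pi^2}{N^2}\Big(\frac1{s^2}+\frac1{gs}\Big)\le\frac4{Ns},\qquad
\mathbb E\bar E^2\le\frac{\pi^2}{N^2}\Big(\frac{2s}g+1\Big)\le\frac{4s}N.
$$

Order the possible values in $[-s,s]$ by absolute value, breaking ties so that the signs alternate. The function $\omega/\sin^2(\omega/2)$ decreases on $(0,1]$. So $\mathbb E\bar E$ is an alternating sum with nonincreasing terms, and the first term has size at most $\pi/N$. ∎

*Proof of Theorem 1.* (1) Move $x$ along a geodesic at unit speed. By (3) all angles are 1-Lipschitz. By (A1) and Cauchy–Schwarz, the squared speed of $\Phi(x)$ is almost everywhere at most

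$$
\frac14\sum_j\big(p\cos^2\alpha_j+1+\sin^2\alpha_j\big)\le\frac{p(p+1)}4.
$$

For sharpness, take all $w_j=\mathrm e^{i\phi}x$ with $0<\phi<\pi/2$, and move $x$ in the direction $ix$. Then $\alpha_j=\pi-\phi$, $\beta_j=\pi/2+\phi$ and $|\dot\alpha_j|=|\dot\beta_j|=1$. As $\phi\downarrow0$,

$$
|b|\to p/2,\qquad|h_j|\to1/2, \tag{A2}
$$

so the speed tends to $\lambda(p)$.

(2) Let $\mathbf E\in\mathbb R^{2p}$ collect the errors in (2), and let $E_j$ be the error belonging to $\beta_j$. We have $\tilde\beta_j-\beta_j=E_j$ unless $|E_j|>\min(\beta_j,\pi-\beta_j)$. In the latter case $|E_j|\ge|\cos\alpha_j|$ by (4). In both cases

$$
|\cos\alpha_j|\,|\tilde\beta_j-\beta_j-E_j|\le2E_j^2.
$$

With $X=\sum_j\cos\alpha_j\,E_j$, Lemma 1(2) therefore gives

$$
d(\tilde z,\Phi(x))\le\tfrac12|X|+\tfrac12\|\mathbf E\|+\tfrac98\|\mathbf E\|^2. \tag{A3}
$$

Put $\nu=p/(Ns)$. We may assume $\nu<1/48$. Let bars denote the same quantities formed from the truncated errors. By Lemma 1(3) and independence,

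$$
\Pr[\mathbf E\ne\bar{\mathbf E}]\le8\nu,\qquad
\mathbb E\|\bar{\mathbf E}\|^2\le8\nu s^2,\qquad
\mathbb E\bar X^2\le(4\nu+\pi^2\nu^2)s^2\le5\nu s^2.
$$

Outside an event of probability $8\nu+32\nu+6\nu$, Markov's inequality gives $\|\mathbf E\|\le s/2$ and $|X|\le15s/16$. Then (A3) is at most $s$. ∎

## Appendix B. The details of Theorem 2

We use seminorms analogous to the extremal norms in the theory of the joint spectral radius [16].

Call the weights of $F_k$ *regular at $z$* if no angle computed from the input $z$ equals $0$ or $\pi$. Then $F_k$ is smooth near $z$. For $k\le K$, extend $\Phi_k$ and $F_k$ off the sphere by normalizing the input, and set

$$
V_k(z,\xi)=\sup_{\text{regular weights}}\|DF_k(z)\xi\|,\qquad V_{K+1}(z,\xi)=\|\xi\|.
$$

Each $V_k(z,\cdot)$ is a real seminorm. The chain rule gives

$$
V_k(z,\xi)=\sup_{\Phi_k\text{ regular at }z}V_{k+1}\big(\Phi_k(z),D\Phi_k(z)\xi\big). \tag{B1}
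$$

We also have

$$
\Lambda_k=\sup_{z,\ \|\xi\|=1}V_k(z,\xi). \tag{B2}
$$

The inequality "$\ge$" is clear. For the converse, fix a geodesic and choose all one-qubit weights independently and uniformly. At each fixed input they are regular almost surely. By Fubini's theorem, almost every choice is regular almost everywhere on the geodesic. The image curve is Lipschitz by Theorem 1, so integrating its speed bounds the distance between its endpoints. Continuity extends this bound to all weights.

Local unitaries can be absorbed into the weights. So for a product state $z$ and $\xi=(b,h)\in T_z$, the value $V_k(z,\xi)$ depends only on $b$ and the $|h_j|$. We write it as $V_k(b,h)$. Being a seminorm, it is then even in $b$, and by convexity it is nondecreasing in $|b|$ and in each $|h_j|$.

We need two facts about product states. First, if $z,z'$ are product states and $\tau=\|z'-z\|$, then

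$$
\operatorname{dist}(z'-z,T_z)\le2\tau^2. \tag{B3}
$$

To see this, measure each qubit of $z'$ in the basis $\{z_j,z_j^\perp\}$. The outcomes are independent, and at least one is $\perp$ with probability $1-|\langle z|z'\rangle|^2\le\tau^2$. Conditioning on the first such outcome shows that at least two are $\perp$ with probability at most $\tau^4$. The only other component outside $T_z$ is the real multiple of $z$, which has size $\tau^2/2$.

Second, for $\xi=(b,h)$ with $\|\xi\|\le1$, the product state

$$
R_z(\xi)=\mathrm e^{ib}\bigotimes_j\frac{z_j+h_jz_j^\perp}{\sqrt{1+|h_j|^2}}
$$

equals $z+\xi+O(\|\xi\|^2)$. This follows by expanding the product and using $\prod_j(1+|h_j|^2)\le1+\|h\|^2+\|h\|^4$.

**Lemma 2.**

(1) For $k<l\le K+1$,

$$
\frac{\Lambda_l}{\sqrt2}\prod_{j=k}^{l-1}\frac{p_j}2\le\Lambda_k\le\Lambda_l\prod_{j=k}^{l-1}\lambda(p_j).
$$

For $l=K+1$ the factor $1/\sqrt2$ can be dropped. In particular $\Lambda_k=\Theta(p_k\Lambda_{k+1})$. Changing $n$ changes $\Lambda$ by a factor of at most $\sqrt2$.

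(2) If $z$ is a product state and $\xi\in T_z$, then $V_k(z,\xi)\ge\Lambda_k\|\xi\|/8$.

(3) If $z,z'$ are product states with $\|z'-z\|\le1/36$, then $V_k(z,z'-z)\ge\Lambda_k\|z'-z\|/16$.

*Proof.* (1) The upper bound follows from Theorem 1. Put $A_k=V_k(1,0)$ and $B_k=V_{k+1}\big(p_k/2,(\frac12,\dots,\frac12)\big)$.

By (B1) and (A2), $A_k\ge B_k$. By (A1), any unit input velocity produces $|b|\le p_k/2$ and $|h_j|\le1/\sqrt2$. Monotonicity and (B2) then give $\Lambda_k\le\sqrt2B_k$. Thus

$$
\frac{p_k}2A_{k+1}\le B_k\le A_k\le\Lambda_k\le\sqrt2B_k. \tag{B4}
$$

Iterate this, noting that $A_{K+1}=1$ and that $B_1$ does not depend on $n$.

(2) The case $k=K+1$ is trivial. For $k\le K$, (B4) gives $V_k(b,0)\ge\Lambda_k|b|/\sqrt2$.

For $\xi=(0,h)\ne0$, give every neuron of layer $k$ the weight $w=R_z(0,ih/\|h\|)$. Then $\langle z|w\rangle=r>0$ with $1/\mathrm e\le r^2\le1/2$, and $\langle\xi|w\rangle=ir\|h\|$. By (A1), the output velocity has phase component $p_kr^2\|h\|/2$. Since $\lambda(p_k)\le p_k/\sqrt2$,

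$$
V_k(0,h)\ge\frac{p_k\|h\|}{2\mathrm e}A_{k+1}\ge\frac{p_k\Lambda_{k+1}\|h\|}{2\sqrt2\,\mathrm e}\ge\frac{\Lambda_k\|h\|}{2\mathrm e}.
$$

For general $\xi$, use monotonicity, $\max(|b|,\|h\|)\ge\|\xi\|/\sqrt2$ and $2\sqrt2\,\mathrm e<8$.

(3) Let $\tau=\|z'-z\|$. By part (2), (B2) and (B3), the value is at least $\Lambda_k[(\tau-2\tau^2)/8-2\tau^2]\ge\Lambda_k\tau/16$. ∎

The next lemma passes from derivatives to finite perturbations, with a loss that does not depend on the depth.

**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. Let $p_1,\dots,p_{K-1}\ge3$, and let $z,z'$ be product states with $\Lambda_k\|z'-z\|\le c_0$. Then some weights satisfy

$$
\|F_k(z')-F_k(z)\|\ge\Lambda_k\|z'-z\|/32.
$$

*Proof.* We first treat a single layer $l$. Let $z\ne z'$ be product inputs to it, and put $\xi=z'-z$ and $\tau=\|\xi\|$. Suppose $p_l\tau$ is below a small absolute constant. We claim that some choice $\Phi$ of this layer satisfies

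$$
\big|V_{l+1}\big(\Phi(z),\Phi(z')-\Phi(z)\big)-V_l(z,\xi)\big|\le C\Lambda_{l+1}(p_l\tau)^{3/2}. \tag{B5}
$$

Start with regular weights that attain (B1) to within $\Lambda_{l+1}\tau^{3/2}$. We move them away from the singular positions. Put $\rho=\sqrt\tau$, and suppose that a weight $w$ has $0<\|\zeta w-z\|<\rho$ for some $\zeta\in\{\pm1,\pm i\}$. By (B3), the direction of $\zeta w-z$ is within $O(\rho)$ of a unit vector $u\in T_z$. Replace $w$ by the product state $w'$ defined by $\zeta w'=R_z(2\rho u)$.

The gradient of $d(\cdot,a)$ at $z$ is minus the normalized projection of $a-z$ onto the tangent space of the sphere. For both $a=\zeta w$ and $a=\zeta w'$, it equals $-u+O(\rho)$. For $-a$ it has the opposite sign. For $\pm ia$ the projection has length close to one, so the gradient again changes by $O(\rho)$.

The replacements therefore change each angle by $O(\rho)$, and its derivative along $\xi$ by $O(\rho\tau)$. By (A1), the coordinates $(b,h)$ of $D\Phi(z)\xi$ change by $O(p_l\tau^{3/2})$. So $V_{l+1}(b,h)$ changes by $O(\Lambda_{l+1}p_l\tau^{3/2})$.

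With the new weights, all angles stay in $[\rho/2,\pi-\rho/2]$ on the geodesic from $z$ to $z'$. At unit speed an angle satisfies $(\cos\vartheta)''=-\cos\vartheta$, so

$$
\vartheta''=(1-\vartheta'^2)\cot\vartheta=O(1/\rho).
$$

The increment of each angle thus equals its derivative along $\xi$ up to $O(\tau^{3/2})$. Taylor's formula and Lemma 1(1) give

$$
\Phi(z')-\Phi(z)=D\Phi(z)\xi+O(p_l\tau^{3/2}+p_l^2\tau^2).
$$

Together with (B2), this proves (B5).

Now apply (B5) to layers $k,\dots,K$ in turn. Let $z_l,z_l'$ be the two inputs to layer $l$, and put

$$
\tau_l=\|z_l'-z_l\|,\qquad v_l=V_l(z_l,z_l'-z_l),\qquad\delta=\Lambda_k\tau_k.
$$

We may assume $\delta>0$. The width assumption and Lemma 2(1) give

$$
\Lambda_l\ge\tfrac12,\qquad\Lambda_{l+1}\ge\tfrac13(3/2)^{K-l}. \tag{B6}
$$

For small $c_0$, Lemma 2(3) gives $\delta/16\le v_k\le\delta$. We show by induction that $0<\tau_l\le32\delta/\Lambda_l$.

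Suppose this holds up to $l$. For $k\le j\le l$ we have $p_j\tau_j\le C\delta/\Lambda_{j+1}$, so (B5) applies. By (B6), for small $c_0$,

$$
|v_{l+1}-v_k|\le C\delta^{3/2}\sum_{j=k}^l\Lambda_{j+1}^{-1/2}\le C'\delta^{3/2}\le\delta/32.
$$

Thus $\delta/32\le v_{l+1}\le2\delta$. Theorem 1 gives $\tau_{l+1}\le Cp_l\tau_l\le1/36$, so Lemma 2(3) completes the induction. Finally, $\tau_{K+1}=v_{K+1}\ge\delta/32$. ∎

The following argument uses trigonometric polynomials, as does the lower bound for phase estimation in [10].

**Lemma 4.** Let $p_1,\dots,p_{K-1}\ge3$, let $\sigma\le1/4$, and let $\epsilon$ be below a small absolute constant. For some weights, every $(\epsilon,\sigma)$-accurate circuit makes $Q\ge c\Lambda\epsilon^{-1}\log(1/\sigma)$ queries.

*Proof.* Let $x_\phi$ be the input prepared by $R_Y(2\phi)\otimes I$, and put $\phi_0=256\epsilon/\Lambda$. Since $\phi_0/2\le\|x_{\phi_0}-x_0\|\le\phi_0$, Lemma 3 gives weights with $\|F(x_{\phi_0})-F(x_0)\|\ge4\epsilon$. On the other hand, $\|F(x_\phi)-F(x_0)\|\le\epsilon$ for $0\le\phi\le\phi_0/256$.

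Let $g(\phi)$ be the probability that $\|\tilde z-F(x_0)\|>2\epsilon$. Then $g\le\sigma$ on $[0,\phi_0/256]$, and $g(\phi_0)\ge3/4$. Deferring measurements shows that $g$ is a trigonometric polynomial of degree at most $2Q$ with values in $[0,1]$. Bernstein's inequality gives $|g^{(m)}|\le(2Q)^m$.

Apply Lagrange interpolation at the nodes $j\phi_0/(256m)$, $0\le j<m$, and evaluate at $\phi_0$. This gives

$$
\frac34\le\sigma\frac{(512m)^{m-1}}{(m-1)!}+\frac{(2Q\phi_0)^m}{m!}
\le\sigma(512\mathrm e)^{m-1}+\Big(\frac{2\mathrm eQ\phi_0}m\Big)^m.
$$

Take $m=1+\lfloor\log(1/(4\sigma))/\log(512\mathrm e)\rfloor$. The first term on the right is then at most $1/4$, so $Q\ge m/(4\mathrm e\phi_0)$. ∎

*Proof of Theorem 2.* (1) The bounds (5) are contained in Lemma 2(1). For equal widths and $n=p$, write $\Lambda(K)$ for the constant at depth $K$. Output velocities lie in the spaces $T_z$, so the chain rule, (B2) and Lemma 2(2) give

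$$
\Lambda(K)\Lambda(K')/8\le\Lambda(K+K')\le\Lambda(K)\Lambda(K').
$$

By Fekete's lemma, $\gamma_p=\lim\Lambda(K)^{1/K}$ exists and $\gamma_p^K\le\Lambda(K)\le8\gamma_p^K$. Lemma 2(1) extends the conclusion to other $n$.

(2) Put $\tilde z^{(0)}=x$. Replacing the layers one at a time gives

$$
d(\tilde z^{(K)},F(x))\le\sum_{k=1}^K\Lambda_{k+1}\,d\big(\tilde z^{(k)},\Phi_k(\tilde z^{(k-1)})\big). \tag{B7}
$$

Let $L_k=\max(1,\Lambda_{k+1})$ and $s_k=\epsilon S^{-1}\sqrt{p_k/L_k}\le1$. Apply Theorem 1(2) to layer $k$ with $s=s_k$, conditioned on the earlier layers. Then (B7) is at most $\sum_kL_ks_k=\epsilon$, except with probability at most

$$
\sum_k\frac{48p_k}{Ns_k}=\frac{48S^2}{N\epsilon}.
$$

This proves (6). For (7), use $L_k\le\lambda(p)^{K-k}$ and $\lambda(p)\ge\sqrt3$. They give $S^2\le18p\,\lambda(p)^{K-1}$, and $48\cdot18<2^{10}$.

(3) By (B6) and Lemma 2(1), $p_kL_k\le C\Lambda(2/3)^{k-1}$. Hence

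$$
\sum_kp_k\Lambda_{k+1}\le S^2=O(\Lambda), \tag{B8}
$$

which gives the upper bound on $t$.

For the lower bound, suppose the standard circuit is accurate for all weights. Put $\eta=256\epsilon/\Lambda_2$ and $s=\eta/1024$. Lemma 4 with $Q\le4p_1N$ gives $N\eta\ge c\log(1/\sigma)$. So for small $c_*$ we have $\eta\le1/4$ and $Ns\ge96$. Moreover, $N$ exceeds any prescribed constant multiple of $\Lambda_2/\epsilon$. By (6) and (B8), layers $2,\dots,K$ then compute $F_2$ on any input to error $\epsilon$ with probability at least $1/2$.

Let $x=|0\rangle^{\otimes n}$ and $p'=\min(p_1,\lfloor Ns/96\rfloor)$. Give $p'$ neurons of the first layer the weight $\mathrm e^{i\pi/N}x$. Their angles are $\pi-\pi/N$ and $\pi/2+\pi/N$, so the numerator in (2) equals one. Give the other neurons the weight $x$, so that their angles are read exactly. Let $z=\Phi_1(x)$. By Lemma 3, we can choose the later weights so that

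$$
\|F_2(\mathrm e^{i\eta}z)-F_2(z)\|\ge4\epsilon.
$$

For $j\le p'$, let $\mathcal E_j$ be the event that all of the following hold:

- the $\beta$-error of neuron $j$ lies in $[2\eta,2\eta+s]$;
- its $\alpha$-error has size at most $s$;
- the other $p'-1$ noisy neurons satisfy the conclusion of Theorem 1(2) with parameter $s$.

These three conditions are independent. By (2), the first has probability at least $\lfloor Ns/2\pi\rfloor\cdot4/(3N\eta)^2\ge c/(N\eta)$. The other two each have probability at least $1/2$. The events $\mathcal E_j$ are disjoint, because on $\mathcal E_j$ only neuron $j$ has an error larger than $s$.

Since $q(\pi,\beta+2\eta)=\mathrm e^{i\eta}q(\pi,\beta)$, on $\mathcal E_j$ the output of neuron $j$ is within $s+\pi/N\le2s$ of $\mathrm e^{i\eta}$ times its ideal output. Thus $d(\tilde z^{(1)},\mathrm e^{i\eta}z)\le3s$, and

$$
\|F_2(\tilde z^{(1)})-F(x)\|\ge4\epsilon-3s\Lambda_2>3\epsilon.
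$$

The circuit then fails with conditional probability at least $1/2$. Summing over $j$ gives $\sigma\ge cp'/(N\eta)$.

If $p'<p_1$, then $p'\ge Ns/192$, and $\sigma$ is bounded below by an absolute constant. This is impossible for small $c_*$. Therefore $p'=p_1$, and

$$
N\ge\frac{cp_1}{\sigma\eta}\ge\frac{c'\Lambda}{\epsilon\sigma}.\qquad∎
$$

## Appendix C. The details of Theorem 3

The lower bound is Lemma 4. For the upper bound, consider a layer with weights $w_1,\dots,w_p$. Let $\Pi$ be the projector onto their complex span $H$, and put $y=\Pi x$.

The next lemma combines known techniques: amplitude amplification [15], the linear estimator for random measurements [17, 18], and refinement at geometric scales as in [19]. Related estimates with additional logarithmic factors appear in [11–13].

**Lemma 5.**

(1) Suppose we know $r\in(0,1]$ and $y_0\in H$ with $\|y_0\|\le1$ and $\|y-y_0\|\le r$. For any integer $m\ge1$, $O(m/r)$ queries produce $\hat y\in H$ such that

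$$
\mathbb E\,(\mathrm{Re}\langle u|\hat y-y\rangle)^2\le Cr^2/m\quad\text{for every unit }u\in H.
$$

(2) For $0<\eta\le1$, $O(p/\eta)$ queries produce $y_0\in H$ with $\|y_0\|\le1$ such that $\|y-y_0\|\le\eta$ with probability at least $0.99$.

*Proof.* (1) Add a flag qubit, and complete $|0\rangle y_0$ to a known unit vector $\bar y_0$ by a component with flag $1$. One query prepares

$$
\phi=\big(|+\rangle|0\rangle x-|-\rangle\bar y_0\big)/\sqrt2.
$$

Let $P=|00\rangle\langle00|\otimes\Pi$, and identify its range with $H$. Then $P\phi=(y-y_0)/2$. Put $\varphi=\arcsin\|P\phi\|$.

Let $\ell$ be the largest odd integer not exceeding $1/r$. Then $\ell\ge1/(3r)$ and $\varphi\in[0,\pi/(6\ell)]$. Amplitude amplification with $\ell$ queries prepares a state $\psi$ with

$$
g:=P\psi=\kappa(\varphi)(y-y_0),\qquad\kappa(\varphi)=\frac{\sin\ell\varphi}{2\sin\varphi}.
$$

On that interval $\kappa\ge\ell/3$. Also $|\kappa'|\le\ell^2$, because $2\kappa$ is a sum of $\ell$ exponentials with frequencies of size less than $\ell$.

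Using a control qubit, prepare $(|\star\rangle+\psi)/\sqrt2$, where $|\star\rangle$ is a reference state in the other control branch. Measure the projector onto $\mathbb C|\star\rangle\oplus H$, a space of dimension $D$. On failure, record $0$. On success, measure the uniform POVM $D|v\rangle\langle v|\,dv$ and record

$$
G=2(D+1)\langle v|\star\rangle Pv.
$$

With $W=|u\rangle\langle\star|+|\star\rangle\langle u|$, we then have $\mathrm{Re}\langle u|G\rangle=(D+1)\langle v|W|v\rangle$. Let $\varrho=\frac12(|\star\rangle+g)(|\star\rangle+g)^\dagger$. Since $W$ is traceless, the second and third Haar moments give

$$
\mathbb E\,\mathrm{Re}\langle u|G\rangle=\operatorname{tr}\varrho W=\mathrm{Re}\langle u|g\rangle,
$$

$$
\mathbb E(\mathrm{Re}\langle u|G\rangle)^2=\frac{D+1}{D+2}\big(\operatorname{tr}\varrho\operatorname{tr}W^2+2\operatorname{tr}\varrho W^2\big)\le4.
$$

Let $\hat g$ be the mean of $m$ independent records.

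By (F1), estimate $\varphi$ to accuracy $1/(\ell\sqrt m)$ with failure probability $1/(2m)$, and clip the result to $[0,\pi/(6\ell)]$. This costs $O(\ell\sqrt m\log2m)=O(\ell m)$ queries, and $\mathbb E(\hat\varphi-\varphi)^2=O(1/(\ell^2m))$.

Set $\hat y=y_0+\hat g/\kappa(\hat\varphi)$. Then

$$
\hat y-y=\frac{\hat g-g}{\kappa(\hat\varphi)}+\Big(\frac{\kappa(\varphi)}{\kappa(\hat\varphi)}-1\Big)(y-y_0).
$$

The first term has mean square $O(r^2/m)$ in each real direction. The second has norm at most $3\ell r|\hat\varphi-\varphi|$. This proves (1).

(2) Sum the bound of (1) over a real orthonormal basis of $H$. With $m$ a large constant multiple of $p$, we get $\|\hat y-y\|\le r/6$ with probability at least $3/4$. By (F2) and projection onto the unit ball, we can therefore halve $r$.

Start from $y_0=0$ and $r=1$, and let $J=\lceil\log_2(1/\eta)\rceil$. For $l=J,\dots,1$, run the round with $r=2^{l-J}$ at failure probability $2^{-l}/100$. The total cost is $O(p\sum_ll\,2^{J-l})=O(p/\eta)$. ∎

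**Lemma 6.** For $0<\eta\le1$, $O(p/\eta)$ queries produce a description of a product state $\tilde z$ such that $d(\tilde z,\Phi(x))\le\eta$ with probability at least $3/4$.

*Proof.* It suffices to reach error $O(\eta)$ and then rescale $\eta$. Put $\delta=\eta/\sqrt p$. Let $\mathcal A$ be the list of the $M=4p$ vectors $\pm w_j,\pm iw_j$, and write $r_a=\|x-a\|$ for $a\in\mathcal A$.

*Step 1.* Put $\mathcal A$ in uniformly random order. Estimate the distance $r_a$ of the $l$-th entry to accuracy $\delta l^{2/3}$, with failure probability $1/(200l^2)$. By (F1), the total cost is

$$
O\big(\delta^{-1}p^{1/3}\log2p\big)=O(p/\eta).
$$

All these estimates are correct with probability at least $0.99$. The anchor $a_*$ is the entry that minimizes its estimate plus $\delta l^{2/3}$. Write $r_*=r_{a_*}$.

For the analysis, rank the entries by $r_a$, breaking ties in a fixed way. Let $I_k$ be the first position occupied by an entry of rank at most $k$. For $a$ of rank $k$, put $s_a=2\delta I_k^{2/3}$. When the estimates are correct,

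$$
r_*\le r_a+s_a\quad\text{for all }a\in\mathcal A. \tag{C1}
$$

Since $\mathbb EI_k=(M+1)/(k+1)\le M/k$, Jensen's inequality gives

$$
\mathbb E\sum_as_a\le2\delta\sum_{k=1}^M(M/k)^{2/3}\le6M\delta.
$$

Hence $\sum_as_a\le600M\delta$ with probability at least $0.99$. Finally, obtain $\hat r_*$ such that $|\hat r_*-r_*|\le\delta$ with probability at least $0.99$.

*Step 2.* Run Lemma 5(2), and condition on the results so far, assuming that all the events above occurred. Then run Lemma 5(1) with $r=\eta$ and $m=p$ to obtain $\hat y$. Every $a\in\mathcal A$ satisfies

$$
r_a^2=r_*^2+2\,\mathrm{Re}\langle y|a_*-a\rangle.
$$

Substitute $\hat r_*$ and $\hat y$ on the right, and let $\hat r_a$ be the square root of the positive part.

Let $u_a$ be the unit vector along $a_*-a$, or zero if $a=a_*$. Put $\delta_a=\delta+|\mathrm{Re}\langle u_a|\hat y-y\rangle|$, so that $\mathbb E\delta_a^2=O(\delta^2)$. By (C1), $\|a_*-a\|\le2r_a+s_a$. Writing $e_a=|\hat r_a-r_a|$, we obtain

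$$
e_a\max(e_a,r_a)\le|\hat r_a^2-r_a^2|\le(4r_a+2s_a+\delta_a)\delta_a.
$$

If $e_a>8\delta_a$, the term $4r_a\delta_a$ is at most half of the left side. So in all cases $e_a^2\le64\delta_a^2+4s_a\delta_a$. Therefore

$$
\mathbb E\sum_ae_a^2=O\Big(M\delta^2+\delta\sum_as_a\Big)=O(\eta^2),
$$

and $\sum_ae_a^2=O(\eta^2)$ with probability at least $0.99$.

Now $r_{-a}+ir_a=2\mathrm e^{i\,d(x,a)/2}$. Twice the argument of $\hat r_{-a}+i\hat r_a$, with $\arg0=0$, thus estimates $d(x,a)$ with error $O(e_a+e_{-a})$. By (3), this gives estimates of all the angles. Project each estimated pair onto the convex set (4), which does not increase the error. The result $\hat\theta$ satisfies $\|\hat\theta-\theta\|=O(\eta)$.

*Step 3.* By Lemma 1(2), applied at $\hat\theta$,

$$
d\big(\Phi(x),\mathrm e^{i\chi}q(\hat\theta)\big)=O(\eta),\qquad
\chi=-\frac12\sum_j\cos\hat\alpha_j\,(\beta_j-\hat\beta_j).
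$$

Put $\mu_j=\cos\hat\alpha_j/\sin\hat\beta_j$, with $0/0=0$. By (4), $|\mu_j|\le1$. Taylor's formula gives

$$
\chi=\frac12\sum_j\mu_j(\cos\beta_j-\cos\hat\beta_j)+O(\eta^2).
$$

The only unknown part of this sum is

$$
\sum_j\mu_j\cos\beta_j=\mathrm{Re}\Big\langle x\Big|\,i\sum_j\mu_jw_j\Big\rangle.
$$

The vector on the right is known and has norm at most $p$. If it is nonzero, apply (F1) to its normalization with accuracy $\eta/p$ and failure probability $0.01$. This costs $O(p/\eta)$ queries and gives $\hat\chi=\chi+O(\eta)$.

Output $\mathrm e^{i\hat\chi}q(\hat\theta)$. The total failure probability is at most $0.06$. ∎

*Proof of Theorem 3.* Apply Lemma 6 to the first layer with $\eta=\epsilon/(3\Lambda_2)$, which is at most one by (B6). By (F2), $O(\log(1/\sigma))$ repetitions give a described product state $\tilde z$ such that $d(\tilde z,\Phi_1(x))\le\epsilon/\Lambda_2$ with probability at least $1-\sigma$.

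Every inner product in the later layers is a product of known one-qubit inner products. So $F_2(\tilde z)$ can be computed and prepared without queries, and it is within $\epsilon$ of $F(x)$. The number of queries is $O(p_1\Lambda_2\,\epsilon^{-1}\log(1/\sigma))$, which is (9) by Lemma 2(1). ∎
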